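# A converse to Takens' theorem and the limits of manifold-based forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold-based forecasting assumes that the sliding windows of a signal lie on a closed $d$-dimensional manifold of reach at least $\varkappa$. We ask what this assumption says about the signal itself. The answer depends on the ratio of $\varkappa$ to the amplitude $R$ of a single entry. If $\varkappa\le R$, the signal may be completely unpredictable. If $\varkappa>R$, it is necessarily deterministic, and for $\varkappa\ge 2R$ its Lyapunov exponents are at most $6R^2/\varkappa^2$. At noise level $\sigma$, the long-run minimax risk of forecasting is then at most of order $R^2\min\{1,d\sigma^2/\varkappa^2\}$, and this order is attained. The price of learning the manifold from $T$ observations is $T^{-4/(d+4)}$ up to logarithms, whatever the window width. No stationarity or mixing is assumed.

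## 1 Introduction

We consider forecasting of a multivariate time series whose sliding windows have a low-dimensional structure. Puchkin, Timofeev and Spokoiny [15] proposed to project the windows onto an estimated manifold before making a prediction. Their theory assumes a closed manifold with reach bounded from below, and it measures how well this manifold is fitted. It does not treat the forecast.

In manifold learning the reach is a regularity parameter. Windows are special, since consecutive ones overlap in all entries but one. A geometric condition on the windows is therefore also a condition on the dynamics. Which series have windows on a manifold of large reach, and how well can they be predicted from this fact alone?

The classical theory goes from dynamics to geometry. Takens [16] starts from a deterministic system and shows that its windows generically form a manifold. Noise amplification and predictability in delay coordinates were studied in [4, 1], and denoising of hyperbolic orbits in [11], again with a dynamical system assumed from the start. In the stable Takens theorem of Eftekhari, Yap, Wakin and Rozell [5], the reach of a manifold of windows enters as an input parameter. For the linear counterpart of our model, a signal in an unknown shift-invariant subspace, nearly optimal estimation rates are due to Ostrovskii [14], following Juditsky and Nemirovski. To our knowledge, neither determinism nor a forecasting rate has previously been derived from the reach.

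We show that $\varkappa^2/R^2$ is a time scale. Any set of fewer than $\varkappa^2/R^2$ entries can be erased from a window and stably restored. This gives a converse to Takens' theorem with a sharp threshold (Theorem 1). The minimax risk of forecasting is that of estimating $d$ parameters from $\varkappa^2/R^2$ observations (Theorem 2). The cost of not knowing the manifold has a bound free of the window width (Theorem 3), whereas the covering numbers used in [15] contain the ambient dimension in an exponent. Finally, we study when a wider window gives a larger reach (Theorem 4).

Section 2 introduces the model and Section 3 the forecasting procedure. The results are stated in Section 4 and proved in Section 5. Auxiliary lemmas are proved in the Appendix.

### Notations

Matrices are written in bold, and $\mathbf A^+$ is the pseudoinverse. The closed Euclidean ball is $\mathcal B(x,r)$, and $\mathcal T_x\mathcal M$ is the tangent space. A set is $r$-separated if its pairwise distances exceed $r$. The constants $c,C$ and those hidden in $\lesssim,\asymp$ are absolute unless stated otherwise, and $C_d$ depends only on $d$.

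## 2 Statistical model

We observe
$$Z_t=z_t+\xi_t\in\mathbb R^p,\qquad 1\le t\le T,$$
where $(z_t)_{t\in\mathbb Z}$ is an unknown signal. For a fixed width $b$, the clean and the noisy windows are
$$X_t=(z_{t-b+1},\dots,z_t),\qquad Y_t=(Z_{t-b+1},\dots,Z_t).$$
The $b$ components of a vector in $(\mathbb R^p)^b$ are called its entries. For $d\ge1$, let $\mathscr M$ be the class of compact connected $d$-dimensional $C^2$ submanifolds $\mathcal M\subset\mathbb R^{pb}$ without boundary such that
$$\operatorname{reach}(\mathcal M)\ge\varkappa,\qquad \operatorname{Vol}(\mathcal M)\le V,\qquad \mathcal M\subset\mathcal B(0,R)^b.\tag{A1}$$
Recall that the reach is the largest $r$ such that every point at distance less than $r$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. This is the class of [15], except that $R$ bounds each entry rather than the whole window. We take $\mathscr M$ to be nonempty, and we assume that the signal is *carried* by some unknown $\mathcal M\in\mathscr M$:
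$$X_t\in\mathcal M\quad\text{for all }t\in\mathbb Z.\tag{A2}$$
The windows need not fill $\mathcal M$. The errors are independent, centred and sub-Gaussian with parameter $\sigma>0$:
$$\mathbb E e^{\langle u,\xi_t\rangle}\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u\in\mathbb R^p.\tag{A3}$$

A forecast $\widehat z_t$ is a function of $Z_1,\dots,Z_{t-1}$. We study the minimax risk
$$\mathcal R_T=\inf_{\widehat z}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E\|\widehat z_t-z_t\|^2,$$
where the supremum is over all models satisfying (A1)–(A3). This is the mean squared error of predicting $Z_t$, less the unavoidable $\mathbb E\|\xi_t\|^2$. The zero forecast gives $\mathcal R_T\le R^2$.

**Example 1 (delay embedding).** Let $f$ be a smooth diffeomorphism of a closed connected $d$-manifold $\mathcal N$, and let $\varphi:\mathcal N\to\mathcal B(0,R)$ be smooth. If $\Phi_b=(\varphi,\varphi\circ f,\dots,\varphi\circ f^{b-1})$ is an embedding, then $\Phi_b(\mathcal N)$ carries all signals $z_t=\varphi(f^tx)$. We denote its reach by $\varkappa_b$.

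**Example 2 (affine systems).** Let $\mathcal N=\Gamma\backslash G$ be a compact quotient of a connected Lie group by a discrete subgroup. We call $f$ *affine* if $f(xe^v)=f(x)e^{\mathbf Bv}$ for a fixed invertible linear map $\mathbf B$ of the Lie algebra. This covers right translations, as well as rotations, skew shifts and automorphisms of tori.

## 3 Methodology

Let $\mathbf P_j$ delete the last $j$ entries of a window and let $\mathbf S_j$ delete the first $j$. The overlap of windows is expressed by
$$\mathbf P_jX_{t+j}=\mathbf S_jX_t.\tag{1}$$
Assume $\varkappa>R$ and put
$$L_j=\Big(1-\frac{R\sqrt j}{\varkappa}\Big)^{-1},\qquad m=\max\Big\{1,\Big\lfloor\frac{\varkappa^2}{4R^2}\Big\rfloor\Big\},\qquad L=L_m,\qquad\rho=\frac{\varkappa}{24L}.$$
Note that $m\ge\varkappa^2/(8R^2)$.

Fix a finite $\sigma$-net of $\mathscr M$ in the Hausdorff distance, consisting of members of $\mathscr M$. In each manifold $\mathcal M'$ of the net, fix an ordered maximal $\rho$-separated set $\mathcal G$. Put $t_k=b+km$ and $Q=\lfloor(24L)^{4d}\rfloor$.

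**Algorithm 1.** The inputs are $\mathcal M'$, a guess $g_0\in\mathcal G$, and restart symbols $a_1,a_2,\ldots\in\{0,\dots,Q\}$. Forecast $0$ for $t\le b$. For $k=0,1,\dots$, while $t_k<T$:

1. Let $\widehat x_k$ be a point of $\mathcal M'\cap\mathcal B(g_k,\rho)$ nearest to $Y_{t_k}$.
2. Let $\widetilde x_{k+1}$ minimise $\|\mathbf P_mx-\mathbf S_m\widehat x_k\|$ over $x\in\mathcal M'$.
3. Use the last $m$ entries of $\widetilde x_{k+1}$ as forecasts for $t_k<t\le t_{k+1}$.
4. Let $g_{k+1}$ be the $a_{k+1}$-th point of $\mathcal G\cap\mathcal B(\widetilde x_{k+1},\varkappa/4)$. If $a_{k+1}=0$ or there is no such point, put $g_{k+1}=\widetilde x_{k+1}$.

Ties are broken lexicographically. Each input $j$ defines an *expert* with forecasts $\widehat z_{j,t}\in\mathcal B(0,R)$. We combine the experts by exponential weights:
$$\widehat z_t=\sum_jw_{j,t}\widehat z_{j,t},\qquad w_{j,t}\propto\pi_j\exp\Big\{-\frac1{4(\sigma^2+R^2)}\sum_{s<t}\|Z_s-\widehat z_{j,s}\|^2\Big\}.\tag{2}$$
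Under the prior $\pi$, the manifold and then the guess are chosen uniformly. The symbols are independent, and each nonzero value has probability $q/Q$. Here $q=\exp(-c_1\varkappa^2/\sigma^2)$, with $c_1$ fixed in Section 5.2. The procedure is meant to determine what is statistically possible, and we make no claim of computational efficiency.

## 4 Theoretical results

Our first result concerns the clean signal. Let $\Lambda\subset\mathcal M$ be the compact set of all windows of all signals carried by $\mathcal M$.

**Theorem 1.** *Assume (A1) with $\varkappa>R$. Then there is a homeomorphism $F$ of $\Lambda$ such that $X_{t+1}=F(X_t)$ for every signal carried by $\mathcal M$, and $\operatorname{Lip}(F^{\pm j})\le L_j$ for $0\le j<\varkappa^2/R^2$. If $\Lambda=\mathcal M$, then $F$ is a $C^2$ diffeomorphism. If $\varkappa\ge2R$, then*
$$\operatorname{Lip}(F^n)\le2\exp\Big(\frac{6|n|R^2}{\varkappa^2}\Big)\quad(n\in\mathbb Z),\qquad h_{\rm top}(F)\le\frac{6dR^2}{\varkappa^2}.$$
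*The threshold is sharp. For $p\ge2$ and $d\le b$, some $d$-dimensional torus in $\mathcal B(0,R)^b$ of reach $R$ carries a stationary random signal with $\|z_t\|=R$ and $\mathbb E(z_t\mid z_s,\ s<t)=0$.*

The bounds on the growth rate and on the topological entropy are attained up to absolute constants by the example of Section 5.2. The absence of a boundary is essential, since a convex body has infinite reach.

The theorem also restricts the probabilistic assumptions one can impose on windows. For $\varkappa>R$, the law of a future window given the present one is a point mass. So the martingale small ball condition of [15] cannot hold for such a chain.

**Theorem 2.**

*(a) Let $\varkappa\ge\gamma R$ with $\gamma>1$. Then*
$$\mathcal R_T\le C_\gamma R^2\min\Big\{1,\frac{d\sigma^2}{\varkappa^2}\Big\}+\frac{C'}T,$$
*where $C_\gamma$ depends only on $\gamma$ and $C'$ does not depend on $T$. If (A2) is relaxed to $\|z_t\|\le R$ and $\operatorname{dist}(X_t,\mathcal M)\le\varepsilon_0$, the bound holds with $d\sigma^2+\varepsilon_0^2$ in place of $d\sigma^2$.*

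*(b) Let $\varkappa>R$, $d\ge3$, $p\ge3^d$, $b\ge C\varkappa^2/R^2$ and $V\ge(CR\sqrt b\,e^{bR^2/\varkappa^2})^d$. Then, for every $T$,*
$$\mathcal R_T\gtrsim R^2\min\Big\{1,\frac{d\sigma^2}{\varkappa^2}\Big\}.$$

*(c) Let $\varkappa\le R$, $p\ge2$, $d\le b$, and let $V$ be large enough. Then $\mathcal R_T=R^2$ for all $T$ and $\sigma$.*

The leading term in (a) does not involve $p$, $b$ or $V$. In particular, the norm of the noise in a window may exceed the reach by any factor. The constant $C'$ can be very large, and the next theorem gives an explicit remainder.

**Theorem 3.** *Let $\varkappa\ge2R$, $T\ge b$ and $\nu=1+V/\varkappa^d$. Then*
$$\mathcal R_T\lesssim(\sigma^2+R^2)\Big\{\frac{dR^2}{\varkappa^2}+C_d\Big(\frac{p\nu}T\Big)^{4/(d+4)}\log^4T\Big\}.$$
*If $\sigma\ge R$, $p\ge2d+1$, $b\ge C_d\varkappa^2/R^2$ and $V\ge C_d(R\sqrt b)^d$, then $\mathcal R_T\gtrsim R^2T^{-4/(d+4)}$.*

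For instance, fix $d\ge3$, $p=3^d$ and $\sigma=R$. Let $b$ and $V$ be sufficiently large fixed multiples of $\varkappa^2/R^2$ and $\varkappa^d$. Then Theorems 2 and 3 give the minimax rate $R^2(b^{-1}+T^{-4/(d+4)})$ up to logarithms, uniformly in $T\ge b$. We do not claim that the remainder is optimal for small $\sigma$, or that (b) extends to $d\le2$ or to scalar series.

The last result concerns the choice of the width. Its constants depend on $f$ and $\varphi$.

**Theorem 4.** *In Example 1, suppose that $\Phi_b$ is an embedding for $b\ge b_0$. Then $\varkappa_b\le R\sqrt b$, and the following holds.*

*(a) If $\chi=\lim_n n^{-1}\log\max\{\|Df^n\|,\|Df^{-n}\|\}>0$, then $\varkappa_b^2\le R^2\max\{4,6/\chi\}$ for all $b\ge b_0$.*

*(b) If $\varkappa_b\gtrsim\sqrt b$, then $\|Df^n\|$ grows at most polynomially.*

*(c) Let $f$ be affine and $\varphi$ an embedding. Then $\varkappa_b\asymp\sqrt b$ if all eigenvalues of $\mathbf B$ have modulus one, and $\varkappa_b\asymp1$ otherwise.*

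Large reach does not mean that a linear method suffices. The skew shift $f(x,y)=(x+\alpha,y+x)$ generates the chirp $z_t=\exp\{2\pi i(y+tx+\alpha t(t-1)/2)\}$. For uniform $(x,y)$ this series is centred and uncorrelated, so no linear forecast with deterministic coefficients beats zero. Yet for even $b$ its windows have reach of order $\sqrt b$, by (c) applied to $f^2$ and $\varphi=(e^{2\pi iy},e^{2\pi i(x+y)})$. Theorem 2 then gives long-run risk $O(\sigma^2/b)$.

## 5 Proofs

We use the standard facts (F1)–(F4) about the reach, which are stated in Appendix A.

### 5.1 Proof of Theorem 1

The main geometric tool is the following erasure inequality.

**Lemma 1.** *Assume (A1), and let $\mathbf P$ delete any $j<\varkappa^2/R^2$ of the $b$ entries. Then*
$$\|x-y\|\le L_j\|\mathbf P(x-y)\|\qquad\text{for all }x,y\in\mathcal M.$$
*Consequently, $\|v\|\le L_j\|\mathbf Pv\|$ for all tangent vectors $v$, and $\varkappa\le R\sqrt b$.*

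The proof is in Appendix B. Its first step is a geometric form of Landau's inequality for derivatives. A related statement, on projecting a manifold onto a subspace very close to it, is [8, Lemma 3.3].

For two signals carried by $\mathcal M$, Lemma 1 and (1) give
$$\|X_{t+j}-X'_{t+j}\|\le L_j\|\mathbf S_j(X_t-X'_t)\|\le L_j\|X_t-X'_t\|.\tag{3}$$
The same holds backwards in time. Hence $F$ is well defined and invertible, and $\operatorname{Lip}(F^{\pm j})\le L_j$. If $\Lambda=\mathcal M$, then $\mathbf P_1$ and $\mathbf S_1$ restrict to $C^2$ embeddings of $\mathcal M$ with the same image. So $F=(\mathbf P_1|_{\mathcal M})^{-1}\circ\mathbf S_1$ is a $C^2$ diffeomorphism.

If $\varkappa\ge2R$, then $L_j\le2$ for $j\le m$, and therefore $\operatorname{Lip}(F^n)\le2^{\lceil|n|/m\rceil}$. A 2-Lipschitz map of a compact set of box dimension at most $d$ has entropy at most $d\log2$ [10, Theorem 3.2.9]. Thus $h_{\rm top}(F)\le d\log2/m$. Both bounds follow from $m\ge\varkappa^2/(8R^2)$ and $8\log2<6$.

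For sharpness we need one more lemma, also proved in Appendix B.

**Lemma 2.** *For every $n\ge0$, the curve $\{(e^{i2^j\theta})_{0\le j\le n}:\theta\in\mathbb R\}\subset\mathbb C^{n+1}$ has reach at least 1.*

Take $R=1$ and $\mathbb C\subset\mathbb R^p$. Draw $z$ from the Haar measure on the compact group of unimodular sequences with $z_t^2=z_{t-d}$. Given the past, $z_t$ is a uniformly chosen square root of $z_{t-d}$, so its conditional mean is zero. After a permutation of entries, the windows fill a product of $d$ curves from Lemma 2. This torus has reach at least 1, and exactly 1 by the first part of the theorem. ∎

### 5.2 Proof of Theorem 2

Part (c) follows by using the last example as a prior. For part (a) we need two lemmas, proved in Appendix A. The second is a standard bound for exponential weights (cf. [9]), in a form that allows a random comparator.

**Lemma 3.** *Let $\mathcal M\in\mathscr M$ and $x\in\mathcal M$.*

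*(i) For $0<s\le r\le\varkappa/4$, an $s$-separated subset of $\mathcal M\cap\mathcal B(x,r)$ has at most $(4r/s)^{4d}$ points.*

*(ii) For a window $\zeta$ of the noise, put*
$$\Xi=\sup\big\{2\langle\zeta,y-x\rangle-\tfrac12\|y-x\|^2:\ y\in\mathcal M\cap\mathcal B(x,\varkappa/4)\big\}.$$
*Then $\mathbb P(\Xi>C\sigma^2(d+s))\le e^{-s}$ for all $s\ge0$.*

**Lemma 4.** *Consider finitely many experts with forecasts in $\mathcal B(0,R)$, and a fixed signal bounded by $R$. Let $j^*$ be a random index such that each $\widehat z_{j^*,t}$ is a function of $Z_1,\dots,Z_{t-1}$. Then the rule (2) satisfies*
$$\sum_{t=1}^T\mathbb E\|\widehat z_t-z_t\|^2\le4\sum_{t=1}^T\mathbb E\|\widehat z_{j^*,t}-z_t\|^2+16(\sigma^2+R^2)\,\mathbb E\log\frac1{\pi_{j^*}}.$$

**Upper bound.** Since $L\le\max\{2,\gamma/(\gamma-1)\}$, constants in this part may depend on $L$. We may assume $d\sigma^2+\varepsilon_0^2\le c_0\varkappa^2$ for a small $c_0$, since otherwise the zero forecast suffices. Then $\varepsilon:=\varepsilon_0+\sigma\le\rho/(20L)$.

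Choose $\mathcal M'$ in the net within distance $\sigma$ of $\mathcal M$, and points $x_k\in\mathcal M'$ with $\|x_k-X_{t_k}\|\le\varepsilon$. We construct an expert $j^*$ for which $\|g_k-x_k\|\le\rho$ at every step. For $k=0$ this is possible by maximality of $\mathcal G$.

Suppose it holds at step $k$, and put $e_k=\|\widehat x_k-x_k\|\le2\rho$. Let $\Xi_k$ be the variable of Lemma 3 for $\mathcal M'$, $x_k$ and $\zeta=Y_{t_k}-X_{t_k}$. The point $x_k$ is admissible in step 1 of the algorithm, so $e_k^2\le2\langle\zeta,\widehat x_k-x_k\rangle+2\varepsilon e_k$. Hence
$$e_k^2\le4\Xi_k+16\varepsilon^2.\tag{4}$$
By Lemma 1, the minimality in step 2, and (1),
$$\|\widetilde x_{k+1}-x_{k+1}\|\le2L\|\mathbf P_mx_{k+1}-\mathbf S_m\widehat x_k\|\le2L(e_k+2\varepsilon).\tag{5}$$

If the left side of (5) is at most $\rho$, take $a_{k+1}=0$. Otherwise choose $g\in\mathcal G$ within $\rho$ of $x_{k+1}$. Then
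$$\|g-\widetilde x_{k+1}\|\le\rho+4L\rho+\rho/5\le\varkappa/4.$$
By Lemma 3(i), the set in step 4 has at most $Q$ points, so some symbol $a_{k+1}$ selects $g$. This completes the construction. Each $a_{k+1}$ depends only on the signal and on $Z_1,\dots,Z_{t_k}$, so Lemma 4 applies to $j^*$.

By (4), (5) and Lemma 3(ii), the expected squared error of $j^*$, summed over a block of $m$ steps, is $\lesssim d\sigma^2+\varepsilon_0^2$.

It remains to bound the prior weight. If $a_{k+1}\ne0$, then $e_k>2\rho/(5L)$ by (5), and so $\Xi_k>0.03\rho^2/L^2$ by (4). For small $c_1$ and $c_0\le c_1$, Lemma 3(ii) bounds the probability of this event by $q=\exp(-c_1\varkappa^2/\sigma^2)\le1/2$. Each symbol therefore contributes at most
$$2q+q\log(Q/q)\lesssim q\varkappa^2/\sigma^2$$
to $\mathbb E\log(1/\pi_{j^*})$. After multiplication by $\sigma^2+R^2\le2\varkappa^2$, this is
$$\lesssim\sigma^2(\varkappa/\sigma)^4e^{-c_1\varkappa^2/\sigma^2}\lesssim\sigma^2.$$
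The first $b$ steps and the choice of $(\mathcal M',g_0)$ cost an amount bounded independently of $T$ and of the signal. There are at most $T/m+1$ blocks and $1/m\le8R^2/\varkappa^2$, which proves (a).

**Lower bound.** We construct slowly chaotic signals with large reach. For an affine system, fix a Euclidean norm on the Lie algebra. For $K\ge1$, call a smooth embedding $\varphi:\mathcal N\to\mathcal B(0,1)$ *$K$-regular* if:

- (E1) the first two derivatives of $s\mapsto\varphi(xe^{sv})$ are bounded by $K\|v\|$ and $K\|v\|^2$;
- (E2) $\|\varphi(x)-\varphi(y)\|\le1/K$ implies $y=xe^v$ with $\|v\|\le K\|\varphi(x)-\varphi(y)\|$;
- (E3) $\|\varphi(xe^v)-\varphi(x)\|\ge\|v\|/K$ whenever $\|v\|\le1/K$.

By compactness, every smooth embedding into $\mathcal B(0,1)$ is $K$-regular for some $K$. The next two lemmas are proved in Appendix C.

**Lemma 5.** *Let $f$ be affine, $\varphi$ be $K$-regular, and $1\le\ell\le b$. Suppose that $\|\mathbf B^{\pm1}\|\le H$ and*
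$$\sum_{j\in J}\|\mathbf B^jv\|^2\ge\frac{\min\{|J|,\ell\}}H\max_{j\in J}\|\mathbf B^jv\|^2\tag{6}$$
*for all $v$ and all finite integer intervals $J$. Then $\varkappa_b\ge c(K,H)\sqrt\ell$.*

**Lemma 6.** *Let $\varphi_i$ be $K_0$-regular embeddings of $\mathcal N_i$ into unit spheres, with $\langle\varphi_i(x),\varphi_i(y)\rangle\ge0$ for all $x,y$. Then $\bigotimes_i\varphi_i$ is a $K$-regular embedding of $\prod_i\mathcal N_i$, where $K$ depends only on $K_0$.*

Let $\mathbf A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Its eigenvalues are $e^{\pm\lambda}$ with $0.9<\lambda<1$. Let $G=\mathbb R^2\rtimes\mathbb R$ with the law $(w,s)(w',s')=(w+\mathbf A^sw',s+s')$, and let $\mathcal N_0=(\mathbb Z^2\rtimes\mathbb Z)\backslash G$. Right translation by $(0,1/\ell)$ is affine, and its matrix $\mathbf B$ has an orthonormal eigenbasis with eigenvalues $e^{\lambda/\ell},e^{-\lambda/\ell},1$.

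Put $k=\lfloor d/3\rfloor$ and $\mathcal N=\mathcal N_0^k\times(\mathbb R/\mathbb Z)^{d-3k}$. Let $f$ act by this translation on each copy of $\mathcal N_0$ and trivially on the circles. Condition (6) holds with $H=e^2$, because at least $\min\{|J|,\ell\}$ indices of $J$ lie within distance $\ell$ of the maximiser.

Embed $\mathcal N_0$ in a small spherical cap in $\mathbb R^7$, and the circle in one in $\mathbb R^3$. Lemma 6 gives a $K$-regular embedding $\varphi$ of $\mathcal N$ into $\mathbb R^p$ with absolute $K$. By Lemma 5, there is an integer $\ell$ with $\varkappa^2/R^2\le\ell\le C\varkappa^2/R^2$ for which the windows of the signals $z_t=R\varphi(f^tx)$ form a manifold of reach at least $\varkappa$. Since $\mathcal N$ has volume one, (E1) bounds the volume of this manifold by $(KR\sqrt b\,e^{b/\ell})^d$. So it belongs to $\mathscr M$. The system has top Lyapunov exponent $\lambda/\ell\asymp R^2/\varkappa^2$ and entropy $k\lambda/\ell\asymp dR^2/\varkappa^2$.

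Draw the initial point from the Haar measure, which is invariant under right translations. We apply Assouad's argument [17] at each fixed time $t$. Let $u_i$ be the expanding unit eigenvector in the $i$-th factor, and put
$$\delta^2=K^{-2}\min\Big\{\frac{\sigma^2}{R^2\ell},\frac1k\Big\},\qquad v_\omega=\delta\sum_{i=1}^k\omega_iu_i,\qquad\omega\in\{0,1\}^k.$$
The state at time $t$ has the law of $xe^{v_\omega}$, where $x$ is Haar distributed and $\omega$ is uniform and independent of $x$. Reveal $x$ to the forecaster. We have
$$z_{t-j}(\omega)=R\varphi\big(f^{-j}(x)\exp(e^{-\lambda j/\ell}v_\omega)\big).$$

By (E1), changing one bit moves $z_{t-j}$ by at most $RK\delta e^{-\lambda j/\ell}$. For Gaussian noise, the Kullback–Leibler divergence between the two laws of the past is thus at most $R^2K^2\delta^2\ell/(4\lambda\sigma^2)<1/3$. By Pinsker's inequality, any estimate of a bit is wrong with probability at least $1/4$.

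The $u_i$ commute, so (E3) gives
$$\|z_t(\omega)-z_t(\omega')\|^2\ge R^2\delta^2K^{-2}\sum_i|\omega_i-\omega_i'|.$$
Estimating $\omega$ by the point $z_t(\omega)$ nearest to $\widehat z_t$, we obtain
$$\mathbb E\|\widehat z_t-z_t\|^2\ge\frac{R^2\delta^2k}{16K^2}\gtrsim R^2\min\Big\{1,\frac{d\sigma^2}{\varkappa^2}\Big\}.\qquad∎$$

### 5.3 Proof of Theorem 3

**Upper bound.** We show that every admissible signal has a short approximate description. It uses local affine models, as in [6], and periodic corrections of the state, as in [12]. The difficulty is to avoid describing $\mathcal M$ in all its $pb$ coordinates. For this we store only the transitions over dyadic time lags, and one entry of each chart.

In this proof, let $m=2^n$ be the largest power of two not exceeding $\varkappa^2/(4R^2)$. Then $n+1\lesssim\log T$ and $L_j\le1+\sqrt{j/m}\le2$ for $j\le m$. In particular,
$$\prod_{l<n}L_{2^l}\le\exp\Big(\sum_{i\ge1}2^{-i/2}\Big)<12.\tag{7}$$
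Put $\delta=(p\nu/T)^{1/(d+4)}$, $r=\delta\varkappa$ and $\varepsilon=\delta^2\varkappa$. We may assume $\delta\le c/\log T$ with $c$ small, since otherwise the zero forecast suffices.

*Step 1: charts.* Let $y_1,\dots,y_N$ be a maximal $r$-separated subset of $\mathcal M$. By (F4), $N\le C_d\nu\delta^{-d}$. Let $\mathbf U_i:\mathbb R^d\to\mathcal T_{y_i}\mathcal M$ be a linear isometry, and put $u_i(x)=\mathbf U_i^\top(x-y_i)$. By (F1),
$$\|x-y_i-\mathbf U_iu_i(x)\|\le\|x-y_i\|^2/(2\varkappa),\qquad x\in\mathcal M.\tag{8}$$
Call $(i,u)$ an *$\eta$-code of time $t$* if $\|X_t-y_i\|\le2r$ and $\|u-u_i(X_t)\|\le\eta$.

*Step 2: transitions.* For $j\in\{1,2,4,\dots,m\}$, let $I(i,j)$ be the list of indices $i'$ such that $\|X_s-y_i\|\le2r$ and $\|X_{s+j}-y_{i'}\|\le r$ for some $s$. Suppose $\|X_t-y_i\|\le2r$. Then (3) gives $\|X_{t+j}-y_{i'}\|\le9r$ for every $i'\in I(i,j)$. So $|I(i,j)|\le36^{4d}$ by Lemma 3(i).

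For $i'\in I(i,j)$, define the affine map
$$\Psi_{i'}(u)=(\mathbf P_j\mathbf U_{i'})^+\big(\mathbf S_j(y_i+\mathbf U_iu)-\mathbf P_jy_{i'}\big).$$
By Lemma 1, $\mathbf P_j\mathbf U_{i'}$ is injective and its pseudoinverse has norm at most $L_j$. Thus $\Psi_{i'}$ is $L_j$-Lipschitz. From (1) and (8),
$$\|\Psi_{i'}(u_i(X_t))-u_{i'}(X_{t+j})\|\le2\big(2\varepsilon+\tfrac{81}2\varepsilon\big)=85\varepsilon.$$
This also gives $\|\Psi_{i'}(0)\|\le14r$. Rounding the coefficients, we get a map $\widehat\Psi_{i'}$ within $\varepsilon$ of $\Psi_{i'}$ on $\mathcal B(0,3r)$, described by $C_d\log(1/\delta)$ bits.

Given an $\eta$-code $(i,u)$ of time $t$ with $\eta\le r/20$, choose $i'\in I(i,j)$ minimising $\|\widehat\Psi_{i'}(u)\|$. We claim that $(i',\widehat\Psi_{i'}(u))$ is an $\eta'$-code of time $t+j$, where
$$\eta'=L_j\eta+86\varepsilon.$$
Indeed, the coordinate error is at most $\eta'$ for every index in the list, and the list contains a centre within $r$ of $X_{t+j}$. So the chosen index satisfies $\|u_{i'}(X_{t+j})\|\le r+2\eta'$. By (8), $\|X_{t+j}-y_{i'}\|\le r+2\eta'+41\varepsilon\le2r$, as required.

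*Step 3: the trajectory.* Store all lists, all rounded maps, and an $\varepsilon$-code of time 0. A jump of length $m$ turns an $\varepsilon$-code into an $88\varepsilon$-code. Adding one of $177^d$ fixed correction vectors turns it back into an $\varepsilon$-code. Store these corrections for the positive multiples of $m$ below $T+b\le2T$.

Any other time is reached from the preceding multiple of $m$ by at most $n$ jumps of distinct dyadic lengths. By (7), the errors along the way are at most $12(1+86n)\varepsilon\le r/20$. The stored data therefore determine codes $(i_t,u_t)$ such that $\widehat X_t=y_{i_t}+\mathbf U_{i_t}u_t$ satisfies
$$\|\widehat X_t-X_t\|\lesssim\varepsilon\log T,\qquad1\le t<T+b.$$

*Step 4: one entry suffices.* The $j$-th entry of $X_{s+b-j}$ is $z_s$. Hence
$$\sum_{j=1}^b\sum_{s=1}^T\|(\widehat X_{s+b-j})_j-z_s\|^2\le\sum_{t=1}^{T+b-1}\|\widehat X_t-X_t\|^2\lesssim T\varepsilon^2\log^2T.$$
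Store a position $j$ for which the inner sum is smallest. For each $i$, store the affine map $u\mapsto(y_i+\mathbf U_iu)_j$ to accuracy $\varepsilon/\sqrt b$ on $\mathcal B(0,3r)$. This takes $C_dp\log(b/\delta)$ bits per chart. The description now determines, without reference to $\mathcal M$, a sequence $\widetilde z$ with
$$\frac1T\sum_{s=1}^T\|\widetilde z_s-z_s\|^2\lesssim\frac{\varepsilon^2\log^2T}b\le R^2\delta^4\log^2T.$$
Here we used $\varkappa^2\le R^2b$. The total length of the description is at most
$$\frac{CdT}m+C_dp\nu\delta^{-d}\log^2T=\frac{CdT}m+C_dT\delta^4\log^2T.$$
Project all sequences described in this way onto $\mathcal B(0,R)$ and use them as experts. Lemma 4 with the uniform prior gives the upper bound.

**Lower bound.** Let $n=\lceil T^{1/(d+4)}\rceil$, and let $f$ translate $\mathbb R^d/\mathbb Z^d$ by $\alpha=(n^{-1},\dots,n^{-d})$. The points $j\alpha$, $0\le j<n^d$, are at least $1/n$ apart in the supremum norm. To see this, consider the first coordinate $i$ for which $n^i$ does not divide $j-j'$.

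Fix a smooth $\beta:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$ with $\beta(0)=1$. Fix also a smooth embedding $\varphi_0$ of the torus into the unit ball of $\mathbb R^{2d}$. For $\omega\in\{0,1\}^{n^d}$, put
$$\varphi_\omega(x)=\frac1{\sqrt2}\Big(\varphi_0(x),\ n^{-2}\sum_j\omega_j\beta(n(x-j\alpha))\Big).$$
The bumps have disjoint supports and bounded $C^2$ norms, so all $\varphi_\omega$ are $C_d$-regular. Lemma 5 with $\mathbf B=\mathbf I$ and $\ell=b$ bounds the reach, and (E1) bounds the volume. Thus the signals $z_t=R\varphi_\omega(t\alpha)$ satisfy (A1) and (A2).

Each $z_t$ depends on one bit, which moves it by $R/(\sqrt2n^2)$. This bit affects at most $n^4$ observations. For Gaussian noise with $\sigma\ge R$, the divergence between its two values is therefore at most $1/4$. Under the uniform prior on $\omega$, every forecast has risk $\gtrsim R^2n^{-4}\gtrsim R^2T^{-4/(d+4)}$. ∎

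### 5.4 Proof of Theorem 4

The bound $\varkappa_b\le R\sqrt b$ is part of Lemma 1. Part (a) follows from Theorem 1, since $\Phi_b$ smoothly conjugates $f$ to $F$.

For (b), apply Lemma 1 to the last $j=\lfloor\varkappa_b^2/(4R^2)\rfloor$ entries. It gives $\|D\Phi_bv\|\le2\|D\Phi_{b-j}v\|$, where $j\gtrsim b$ for large $b$. After $O(\log b)$ iterations we get $\|D\Phi_b\|\lesssim b^C$. It remains to note that
$$\|Df^nv\|\lesssim\|D\Phi_{b_0}Df^nv\|\le\|D\Phi_{n+b_0}v\|.$$

For (c), condition (6) always holds with $\ell=1$, so $\varkappa_b\gtrsim1$. If $\mathbf B$ has an eigenvalue off the unit circle, (a) gives the matching upper bound.

Otherwise, $\mathbf B$ is the product of a unipotent matrix and a commuting matrix that preserves some Euclidean norm. In that norm, $\|\mathbf B^jv\|$ is the norm of a vector polynomial in $j$ of degree less than $d$. The mean square of such a polynomial over an integer interval is at least $1/C_d$ times its maximal square. This follows from Markov's inequality for the derivative on long intervals, and is trivial on short ones. So (6) holds with $\ell=b$ and $H$ independent of $b$, and Lemma 5 gives $\varkappa_b\gtrsim\sqrt b$. ∎

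## A Technical tools

Let $\mathcal M$ be a compact $d$-dimensional $C^2$ submanifold without boundary.

- (F1) Its reach is at least $\varkappa$ if and only if $\operatorname{dist}(y-x,\mathcal T_x\mathcal M)\le\|y-x\|^2/(2\varkappa)$ for all $x,y\in\mathcal M$ [7, Theorem 4.18].

If the reach is at least $\varkappa$, the following also holds.

- (F2) Unit speed geodesics have acceleration at most $1/\varkappa$ [13, Proposition 6.1]. They extend indefinitely, since $\mathcal M$ is compact and has no boundary.
- (F3) Points with $\|x-y\|<2\varkappa$ are joined in $\mathcal M$ by a path of length at most $2\varkappa\arcsin(\|x-y\|/(2\varkappa))$ [2].
- (F4) $\operatorname{Vol}(\mathcal M\cap\mathcal B(x,r))\ge r^d/C_d$ for $x\in\mathcal M$ and $r\le\varkappa/4$ [13, Lemma 5.3].

**Proof of Lemma 3.** By (F1), $\mathcal M\cap\mathcal B(x,r)$ lies within $r/8$ of $x+\mathcal T_x\mathcal M$. An $r/2$-separated subset thus projects to an $r/4$-separated subset of a $d$-ball of radius $r$, and it has at most $9^d$ points. By iteration, $\mathcal M\cap\mathcal B(x,r)$ is covered by $9^{di}$ balls of radius $2^{-i}r$ centred in $\mathcal M$. Taking the least $i$ with $2^{-i}r\le s/2$ proves (i).

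By (i) and Dudley's tail bound [18, Theorem 8.1.6], for $r\le\varkappa/4$ we have
$$\sup_{y\in\mathcal M\cap\mathcal B(x,r)}\langle\zeta,y-x\rangle\le C\sigma r\sqrt{d+s}$$
with probability at least $1-e^{-s}$. Put $r_i=2^i\sigma\sqrt{d+s}$ for $i\ge0$. Apply this bound with radius $\min\{r_i,\varkappa/4\}$ and with $s+i+1$ in place of $s$. With probability at least $1-e^{-s}$, all these bounds hold together.

On that event, the expression defining $\Xi$ is $\lesssim\sigma^2(d+s)$ for $\|y-x\|\le r_0$. For $r_{i-1}<\|y-x\|\le r_i$, it is at most $\sigma^2(d+s)(C2^i\sqrt{i+2}-4^i/8)$. The last factor is bounded above uniformly in $i$. ∎

**Proof of Lemma 4.** Put $\eta=1/(4(\sigma^2+R^2))$, $\Delta_{j,t}=\|\widehat z_{j,t}-z_t\|\le2R$, and
$$l_{j,t}=\|Z_t-\widehat z_{j,t}\|^2-\|\xi_t\|^2=\Delta_{j,t}^2-2\langle\xi_t,\widehat z_{j,t}-z_t\rangle.$$
By (A3), the conditional expectation of $e^{-\eta l_{j,t}}$ given the past is at most $e^{-\eta\Delta_{j,t}^2/2}\le1-\eta\Delta_{j,t}^2/4$. Let $W_t=\sum_j\pi_j\exp(-\eta\sum_{s\le t}l_{j,s})$. Jensen's inequality gives
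$$\mathbb E\log\frac{W_t}{W_{t-1}}\le-\frac\eta4\,\mathbb E\sum_jw_{j,t}\Delta_{j,t}^2\le-\frac\eta4\,\mathbb E\|\widehat z_t-z_t\|^2.$$
On the other hand, $\log W_T\ge\log\pi_{j^*}-\eta\sum_tl_{j^*,t}$ for every outcome. The assumption on $j^*$ gives $\mathbb El_{j^*,t}=\mathbb E\Delta_{j^*,t}^2$. Summing over $t$ and using $W_0=1$ proves the lemma. ∎

## B Proofs related to Theorem 1

**Proof of Lemma 1.** Rescale so that $\varkappa=1$, and put $a=1-R\sqrt j>0$. Let $u$ be a unit vector supported on the deleted entries, and let $h(x)=\langle u,x\rangle$. Then $|h|\le1-a$ on $\mathcal M$.

We first bound the gradient of $h$ along $\mathcal M$. Write $\|\nabla h(x)\|=\sin\alpha$ with $0\le\alpha\le\pi/2$, and let $x(s)$ be a unit speed geodesic through $x$ in the direction of the gradient. By (F2), the angle between $x'(s)$ and $u$ is at most $\pi/2-\alpha+|s|$. So the derivative of $h(x(s))$ is at least $\sin(\alpha-|s|)$ for $|s|\le\alpha$. Integrating in both directions, we obtain $|h(x)|+1-\cos\alpha\le1-a$. Equivalently,
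$$\|\nabla h(x)\|\le\sqrt{1-(a+|h(x)|)^2}.$$

Now let $h(y)-h(x)=2\eta>0$. Every path from $x$ to $y$ in $\mathcal M$ has length at least
$$\int_{h(x)}^{h(y)}\frac{ds}{\sqrt{1-(a+|s|)^2}}\ge\int_{-\eta}^{\eta}\frac{ds}{\sqrt{1-(a+|s|)^2}}=2\tau,$$
where $\tau=\arcsin(a+\eta)-\arcsin a\le\pi/2$. The inequality holds because the integrand is even and increasing in $|s|$. If $\|x-y\|<2$, then (F3) gives $\|x-y\|\ge2\sin\tau$, and otherwise this bound is trivial. With $\beta=\arcsin a$, we conclude that
$$2\eta=2\sin(\beta+\tau)-2\sin\beta\le2\cos\beta\sin\tau\le\sqrt{1-a^2}\,\|x-y\|.$$

Take $u$ in the direction of the deleted part of $y-x$. Pythagoras' theorem gives $\|\mathbf P(x-y)\|\ge a\|x-y\|$. The bound for tangent vectors follows by passing to the limit. Finally, if $\varkappa>R\sqrt b$, we could delete all entries, and $\mathcal M$ would be a single point. ∎

**Proof of Lemma 2.** For $n=0$ the curve is the unit circle, so let $n\ge1$. By symmetry, it suffices to check (F1) for $x=(1,\dots,1)$ and $y=(e^{i\alpha_j})_j$, where $\alpha_j=2^j\theta$ and $0<\theta\le\pi$. Put $a_j=1-\cos\alpha_j$ and $s=\sum_ja_j=\|y-x\|^2/2$. We must show that $y-x$ is within $s$ of the tangent line. This is clear if $s\ge2$.

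Let $s<2$. For $j<n$, the inequality $a_j+a_{j+1}<2$ means $\cos\alpha_j>1/2$. By induction, $\alpha_j<\pi/3$ for $j<n$, and $\alpha_n<2\pi/3$.

Subtract from $y-x$ the tangent vector $(i2^{j-n}\sin\alpha_n)_j$. The $j$-th coordinate of the difference is $-a_j+i(1-\Pi_j)\sin\alpha_j$, where
$$\Pi_j=\prod_{l=j}^{n-1}\cos\alpha_l=\frac{\sin\alpha_n}{2^{n-j}\sin\alpha_j}\ge\frac{\sin\alpha_n}{\alpha_n}\ge\cos\alpha_n.$$
Since $0\le\Pi_j\le1$, we have $(1-\Pi_j)^2\le a_n$. Also $\sin^2\alpha_j\le2a_j$ and $\Pi_n=1$. The squared norm of the difference is therefore at most $\sum_ja_j^2+2a_n\sum_{j<n}a_j\le s^2$. ∎

## C Proofs related to Theorem 2

**Proof of Lemma 5.** We use a covering by maximal intervals, as is customary for unipotent flows. Fix $x,y\in\mathcal N$, and put
$$\delta_j=\|\varphi(f^jy)-\varphi(f^jx)\|,\qquad\delta^2=\sum_{j=0}^{b-1}\delta_j^2=\|\Phi_b(y)-\Phi_b(x)\|^2.$$
By (F1), it suffices to show that $\Phi_b(y)-\Phi_b(x)$ is within $C(K,H)\delta^2/\sqrt\ell$ of the tangent space at $\Phi_b(x)$.

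Suppose first that $y=xe^v$ with $\|\mathbf B^jv\|\le1/K$ for all $0\le j<b$. Let $w$ be the derivative of $\Phi_b(xe^{sv})$ at $s=0$. By (E1), (6) and (E3),
$$\|\Phi_b(y)-\Phi_b(x)-w\|^2\le\frac{K^2}4\sum_j\|\mathbf B^jv\|^4\le\frac{K^2H}{4\ell}\Big(\sum_j\|\mathbf B^jv\|^2\Big)^2\le\frac{K^6H}{4\ell}\delta^4,$$
as required.

Suppose now that no such $v$ exists. We claim that each $j$ lies in an interval $J\subset\{0,\dots,b-1\}$ with
$$\sum_{i\in J}\delta_i^2\ge\frac{\min\{|J|,\ell\}}{K^4H^3}.$$
If $\delta_j>K^{-2}$, take $J=\{j\}$. Otherwise (E2) gives $f^jy=(f^jx)e^v$ with $\|v\|\le1/K$. Let $J$ be the maximal subinterval containing $j$ on which $\|\mathbf B^{i-j}v\|\le1/K$. It is not the whole window, so $\|\mathbf B^{i-j}v\|>1/(KH)$ at one of its endpoints. The claim follows from (E3) and (6).

A minimal cover of the window by these intervals covers each index at most twice. Since $b\ge\ell$, we get $\delta^2\ge\ell/(2K^4H^3)$. The distance to the tangent space is then at most $\delta\le C(K,H)\delta^2/\sqrt\ell$. ∎

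**Proof of Lemma 6.** Dimension-free bounds on the reach are known for tensor products of spheres [3]. We verify (E1)–(E3) directly. Let $\varphi=\bigotimes_i\varphi_i$ and $\delta_i=\|\varphi_i(x_i)-\varphi_i(y_i)\|$. The inner products $1-\delta_i^2/2$ are nonnegative, so
$$\|\varphi(x)-\varphi(y)\|^2=2-2\prod_i\Big(1-\frac{\delta_i^2}2\Big)\ge2-2e^{-\sum_i\delta_i^2/2}\ge\frac12\min\Big\{1,\sum_i\delta_i^2\Big\}.$$
This reduces (E2) and (E3) to the same properties of the factors. In particular, $\varphi$ is an embedding.

For (E1), put $\psi_i(s)=\varphi_i(x_ie^{sv_i})$ and note that $\langle\psi_i,\psi_i'\rangle=0$. The terms in the first derivative of $\bigotimes_i\psi_i$ are therefore orthogonal, and its norm is at most $K_0\|v\|$. In the second derivative, the terms containing some $\psi_i''$ have total norm at most $K_0\sum_i\|v_i\|^2=K_0\|v\|^2$. The terms indexed by pairs $i<j$ are mutually orthogonal, and their sum has norm
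$$2\Big(\sum_{i<j}\|\psi_i'\|^2\|\psi_j'\|^2\Big)^{1/2}\le\sqrt2\,K_0^2\|v\|^2.\qquad∎$$
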